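# Minimax Error Probability for Adaptive Detection of Known Signals of Finite Length in Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—One of $M$ equiprobable known signals of length $t$ is observed in i.i.d. noise with unknown density, and $n\ge0$ noise samples are available for training. Gustafsson, Hössjer, and Öberg showed that a kernel detector comes within $O_p(n^{-4/9})$ of the maximum *a posteriori* (MAP) error probability in the limit $t=\infty$, and left finite $t$ open. We find the minimax order of the excess error probability at finite $t$, for separated signals with peak amplitude $O(t^{-1/2})$. Put $m=n+t$. For signals with equal means, and a sufficiently large ball of densities with the smoothness and tail decay assumed by these authors, the order is $n^{-1/3}\sqrt{\log n}$ for fixed $t$, $tm^{-2/3}\log(em^{2/9}/t)$ for $C\log m\le t\le m^{2/9}$, and $m^{-4/9}$ for all larger $t$. A spread $\Delta$ among the signal means adds a term of order $\Delta^2t/m$. The upper bounds are attained by an explicit kernel detector, and the lower bounds hold for all detectors. For $t\ge C\log m$, we also find the order for every known integer smoothness $\beta\ge2$ and every known tail exponent $\gamma>0$.**

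***Index Terms*—Adaptive detection, additive noise, finite signal length, kernel estimate, minimax rate, training sequence.**

## I. Introduction

We study how much error probability is lost when a receiver of known signals has to learn the noise density $f$ from data.

Gustafsson, Hössjer, and Öberg [8] inserted a kernel estimate of $f$, computed from $n$ training samples, into the MAP detector. Their criterion was the weak signal limit of [9], in which the signal length $t$ tends to infinity first. The excess error probability is then controlled by the $L^2(f)$ error in the score function $-f'/f$. Their main result [8, Theorem 4.5 and Corollary 4.6] bounds both quantities by $O_p(n^{-4/9})$, for signals with zero mean or for symmetric noise. They posed the rate at a fixed signal length as an open problem.

Score estimation, which goes back to Cox [6], is now much better understood. Minimax rates are known up to logarithms for sub-Gaussian densities with Lipschitz score [15] and for classes of log-concave densities [10]; see also [5]. Such results bear on detection through the limit $t=\infty$. Other work treats finite samples in different settings. Audibert and Tsybakov [1] obtain minimax classification rates in fixed dimension under a margin condition. Gerber and Polyanskiy [7] find the tradeoff between training and test sizes needed for a constant error probability, which is a coarser goal than approaching the optimal one. Bell and Kochman [2] treat parametric testing with training, and Weinberger [14] bounds the generalization error of learned minimum-distance decoders. We know of no earlier minimax rate, jointly in $n$ and $t$, for the problem of [8].

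We obtain this rate for equiprobable, separated, peak-limited signals, apart from a range of $t$ below a multiple of $\log(n+t)$ that is specified in Section IV-C. The bounds concern the actual error probability and are uniform over a ball of densities. Under the smoothness, tail, and zero-mean conditions of [8], and for $t\ge C\log(n+t)$, our detector has excess error probability $O((n+t)^{-4/9})$. The excess is $o(n^{-4/9})$ both when $t=o(n^{2/9})$ and when $t/n\to\infty$, and no detector has a better worst-case order on large balls. Training may even be absent. The comparison condition ie) of [8] on local averages of $f$ is not needed.

The detector uses sample splitting, as in [3] and [12]. The principle that a perturbed likelihood ratio test loses power only to second order is classical [4]. We prove a version of it that holds uniformly at finite $t$, with no margin assumption and no lower bound on $f$. The lower bounds use the testing and hypercube methods of Le Cam and Assouad [13], together with a construction based on rare noise pulses.

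Section II states the problem, Section III defines the detector, and Section IV gives the rates. The proofs are in the Appendices.

## II. Detection Problem

### A. Model and Excess Error Probability

The received vector is
$$\boldsymbol X=\boldsymbol u_k+\boldsymbol N\in\mathbb R^t,\qquad \boldsymbol u_k=\theta\boldsymbol s_k,\qquad \theta=t^{-1/2},$$
where $k$ is uniform on $\{1,\dots,M\}$, $M\ge2$. The components of $\boldsymbol N$ and the $n\ge0$ training samples are i.i.d. with density $f$. We put $m=n+t$.

A detector $\phi$ is any measurable function of $\boldsymbol X$ and the training samples with values in $\{1,\dots,M\}$. Let $P_t(\phi)$ be its error probability, averaged over both, and let $\phi_0$ be the MAP detector that knows $f$. If $f_k$ is the joint density of all data under signal $k$, the excess error probability is
$$R(\phi,f)=P_t(\phi)-P_t(\phi_0)=\frac1M\int\Big(\max_kf_k-f_\phi\Big).\tag{2.1}$$

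### B. Regularity Conditions

Fix an integer $\beta\ge2$ and $\gamma,L>0$. Write $\psi=-f'/f$ and $I(f)=\int\psi^2f$. Let $\mathcal F=\mathcal F(\beta,\gamma,L)$ consist of the densities for which $f^{(\beta-1)}$ is locally absolutely continuous and

ia) $I(f)\ge1/L$;

ib) $\int\{\psi^{2\beta}+(f''/f)^2+(f^{(\beta)}/f)^2\}f\le L$;

ic) $\int_{|y|>x}\psi^2f\le Lx^{-\gamma}$ for all $x\ge1$.

The density may vanish. Integrals are over $\{f>0\}$, and the derivatives are zero almost everywhere on the complement. Every density covered by [8, Corollary 4.6] lies in $\mathcal F(3,2,L)$ for some $L$.

For the signals we assume, with constants $B,b>0$,

ii) $|s_{ki}|\le B$ for all $k,i$, and $\|\boldsymbol u_j-\boldsymbol u_k\|\ge b$ for $j\ne k$.

The peak constraint is not assumed in [8], but both signal sets simulated there satisfy it. For fixed $t$, any set of distinct signals satisfies ii). Define
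$$\Delta=\max_{j,k}\Big|\frac1t\sum_{i=1}^t(s_{ji}-s_{ki})\Big|,\qquad R^*=\inf_\phi\sup_{f\in\mathcal F}R(\phi,f).$$

Throughout, $c,C,m_0,t_0$ denote positive constants depending only on $M,B,b,\beta,\gamma,L$ and on the kernel chosen below. We assume $m\ge m_0$, and $\asymp$ means equality up to such constants.

### C. Bandwidths and Rate

Put
$$h=m^{-\gamma/\{(2\beta+1)\gamma+2\beta-2\}},\qquad x_l=2^lh^{-(2\beta-2)/\gamma},\qquad h_l=2^{l(1+\gamma)/3}h\quad(l\ge0).$$
These choices give
$$\frac{x_l}{mh_l}=h_l^2x_l^{-\gamma},\qquad x_0^{-\gamma}=h^{2\beta-2},\qquad h\ge m^{-1/5}.\tag{2.2}$$
Let $\lambda=\max(h,\theta)$ and $\tau=\theta/\lambda$. Let $l_*$ be the largest $l$ with $h_l\le\lambda$, and put $a=x_{l_*}$. The basic rate is
$$r=\frac1{m\lambda^2}\sum_{l=0}^{l_*}\frac{x_l}{h_l}.$$
By (2.2),
$$r\asymp\begin{cases}h^{2\beta-2},&t\ge h^{-2},\\ t\,h^{2\beta},&t\le h^{-2},\ \gamma>2,\\ t\,m^{-2/3}\log\{e/(th^2)\},&t\le h^{-2},\ \gamma=2,\\ (t^{3/2}/m)^{\gamma/(1+\gamma)},&t\le h^{-2},\ \gamma<2,\end{cases}\tag{2.3}$$
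and
$$\frac1m\le\frac1{m\lambda^2}\le r,\qquad c\,a^{-\gamma}\le r\le Ch^{2\beta-2}.\tag{2.4}$$

## III. Kernel Detector

### A. Construction

The detector $\hat\phi$ compares signals 1 and 2, then compares the winner with signal 3, and so on. It outputs the last winner. To describe the comparison of signals $j$ and $k$, put
$$d_i=u_{ji}-u_{ki},\quad p_i=f(\cdot-u_{ji}),\quad q_i=f(\cdot-u_{ki}),\quad\bar p_i=\frac{p_i+q_i}2,\quad w_i=\frac{p_i-q_i}{p_i+q_i},$$
with $0/0=0$.

*Blocks:* Sort the coordinates by $d_i$ and deal them cyclically into three blocks $G_1,G_2,G_3$, indexed modulo 3. Each block $G_g$ is given two auxiliary samples $Y$ and $Y'$. If $t\le n$, these are the two halves of the training sequence. If $t>n$, they are the two halves of $(X_i)_{i\in G_{g+1}}$. Each has size at least $m/13$.

*Density estimate:* Let $K$ be a $C^1$ kernel supported on $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,\beta-1$. Put $h(y)=h$ for $|y|<x_1$, and $h(y)=h_l$ for $x_l\le|y|<x_{l+1}$, $l\ge1$. Define
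$$\hat f(y)=\frac1{|Y|\,h(y)}\sum_{z\in Y}K\Big(\frac{y-z}{h(y)}\Big).$$

*Estimate of $w_i$:* For $i\in G_g$, let $\hat w_i(x)=0$ if $|x|>a$. For $|x|\le a$ there are two cases.

- If $t\le h^{-2}$, replace $f$ by $\hat f^+=\max(\hat f,1/m)$ in the definition of $w_i$.
- If $t>h^{-2}$, replace $f$ by $\hat f$ and clip the ratio to $[-\tau/2,\tau/2]$. Use the value 0 if the denominator is not positive.

In both cases $|\hat w_i|<1$.

*Statistic:* Let $\hat c_g$ be the average over $Y'$ of
$$\hat W_g(y)=\sum_{i\in G_g}\{\hat w_i(y+u_{ji})+\hat w_i(y+u_{ki})\}.$$
Signal $j$ wins if and only if
$$\hat\Lambda=\sum_{i=1}^t\log\frac{1+\hat w_i(X_i)}{1-\hat w_i(X_i)}-\sum_{g=1}^3\hat c_g>0.$$

For symmetric noise we also define $\bar\phi$, in which $\hat c_g$ is the average of $\{\hat W_g(y)+\hat W_g(-y)\}/2$ over $Y'$. Neither detector uses $L$.

### B. Basic Properties

Let $P$ and $Q$ be the laws of all data under signals $j$ and $k$. Put $\Lambda_g=\sum_{i\in G_g}\log\{p_i(X_i)/q_i(X_i)\}$ and $\Lambda=\sum_g\Lambda_g$. The next three lemmas assume ii) and $f\in\mathcal F$. Each holds under both $P$ and $Q$.

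The first takes the place of a margin condition.

**Lemma 3.1:** For all $g$, $z\in\mathbb R$, and $s\ge0$,
$$\Pr(|\Lambda_g-z|\le s)\le C(s+e^{-ct}).$$

We measure the error in $\hat w_i$ by
$$\varepsilon_i=\int\Big(\sqrt{\bar p_i(1+\hat w_i)}-\sqrt{p_i}\Big)^2+\Big(\sqrt{\bar p_i(1-\hat w_i)}-\sqrt{q_i}\Big)^2.$$

**Lemma 3.2:** For every $i$, $E\varepsilon_i\le Cr/t$.

Finally, put $\mu_i=\int\bar p_i\hat w_i$ and $\rho=r+\Delta^2t/m$.

**Lemma 3.3:** For every $g$, $E(\hat c_g-2\sum_{i\in G_g}\mu_i)^2\le C\rho$. If $f$ is symmetric and $\bar\phi$ is used, $\rho$ can be replaced by $r$.

## IV. Rates of Convergence

### A. Upper Bound

**Theorem 4.1:** Assume ii). For all $n\ge0$ and $t\ge1$ with $m\ge m_0$,
$$\sup_{f\in\mathcal F}R(\hat\phi,f)\le C\Big(r+\Delta^2\frac tm+e^{-ct}\sqrt r\Big).$$
Over the symmetric members of $\mathcal F$, the detector $\bar\phi$ satisfies this bound without the middle term.

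### B. Lower Bound

**Theorem 4.2:** There is $L_0=L_0(\beta,\gamma)$ such that the following holds for $L\ge L_0$, $m\ge m_0$, and every signal set satisfying ii).

a) $R^*\ge c\Delta^2t/m$.

b) If $t\ge t_0$, then $R^*\ge cr$.

c) If $\gamma\le2$, then $R^*\ge ce^{-Ct}\sqrt r$.

### C. Minimax Rates

Since $r\ge1/m$, the last term in Theorem 4.1 is at most $r$ once $t\ge C\log m$. The two theorems therefore give the following.

**Corollary 4.3:** Assume ii), $L\ge L_0$, and $m\ge m_0$. If $t\ge C\log m$, then
$$R^*\asymp r+\Delta^2t/m.$$
If $\gamma\le2$ and $t$ is fixed, then $R^*\asymp\sqrt r$, with constants that also depend on $t$. In both cases $\hat\phi$ attains this order.

The conditions of [8] correspond to $\beta=3$ and $\gamma=2$, for which $h=m^{-1/9}$.

**Corollary 4.4:** Assume ii), $\beta=3$, $\gamma=2$, $L\ge L_0$, $\Delta=0$, and $m\ge m_0$. Then
$$R^*\asymp\begin{cases}n^{-1/3}\sqrt{\log n},&t\text{ fixed},\\ t\,m^{-2/3}\log(em^{2/9}/t),&C\log m\le t\le m^{2/9},\\ (n+t)^{-4/9},&t\ge m^{2/9}.\end{cases}$$

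The first line answers the question of [8] in the minimax sense. The excess is not monotone in $t$. At $t=C\log n$ it is of order $n^{-2/3}\log^2n$. It rises to $n^{-4/9}$, stays there for $n^{2/9}\le t\le n$, and then falls as $t^{-4/9}$.

*Example:* The $t$-distribution with $\nu$ degrees of freedom belongs to $\mathcal F(\beta,\nu+2,L)$ for every $\beta$ and some $L$. The normal and logistic densities admit every $\beta$ and $\gamma$. Suppose $\Delta=0$ and $t\ge C\log m$, and let $\delta>0$. With $\beta$ and $\gamma$ chosen suitably, Theorem 4.1 gives an excess of $O(m^{-3/4+\delta})$ for Cauchy noise and $O(m^{-1+\delta})$ for normal or logistic noise.

*Remark:* The detector requires $\beta$ and $\gamma$ as inputs. For $\gamma\le2$ and unbounded $t<C\log m$, our bounds agree only up to the constant in the exponential factor. For $\gamma>2$ and $t<C\log m$, we do not determine the minimax order.

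## Appendix I: Proofs from Section III

Write $\|W\|_f^2=\int W^2f$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use the standard facts that $H^2$ is subadditive over product densities and that $H^2(f,f(\cdot-d))\le d^2I(f)/4$.

For $s\in\{1,2,\beta\}$, let $F_s=\psi^{2s}f+(f^{(s)})^2/f$. By ib), $\int F_s\le C$. Let $\langle F\rangle_J$ be the average of $F$ over a compact interval $J$. Call $J$ *regular* if $0<\max_Jf\le2\min_Jf$.

**Lemma I.1:** Let $s\in\{1,2,\beta\}$. If $J$ is not regular, then
$$\max_Jf\le C|J|^{2s}\langle F_s\rangle_J.\tag{A1}$$
Moreover,
$$\int\bar p_iw_i^{2s}\le C\theta^{2s},\qquad\int_{|x|>a}\bar p_iw_i^2\le C\theta^2a^{-\gamma},\tag{A2}$$
$$\|w_i(\cdot+u)-d_i\psi/2\|_f\le C\theta^2\quad\text{for }u\in\{u_{ji},u_{ki}\}.\tag{A3}$$

*Proof:* Let $A=\max_Jf$. If $J$ is not regular, then $A/2\le\int_J|f'|$. Hölder's inequality gives $(A/2)^{2s}\le|J|^{2s}A^{2s-1}\langle F_s\rangle_J$, which is (A1).

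Next let $J$ have endpoints $x-u_{ji}$ and $x-u_{ki}$. Then
$$\bar p_i(x)w_i(x)^{2s}\le C|d_i|^{2s}\langle F_s\rangle_J.$$
For regular $J$ this follows from $|p_i(x)-q_i(x)|\le\int_J|f'|$, and otherwise from (A1). Integrating and using ib) and ic) gives (A2).

For (A3), by symmetry take $u=u_{ji}$. Write $d=d_i$, $w=w_i(y+u)$, and $J=[y-|d|,y+|d|]$. Where $f(y)>0$,
$$w-\frac{d\psi(y)}2=-\frac{f(y+d)-f(y)-df'(y)}{f(y)+f(y+d)}+\frac{d\psi(y)}2\,w.$$
For regular $J$ this yields
$$f(y)\,(w-d\psi(y)/2)^2\le C\{d^4\langle F_2\rangle_J+d^4F_2(y)+f(y)w^4\}.$$
For other $J$, the same bound follows from $|w|\le1$ and (A1). Integrate and apply (A2). □

We also record two properties of the blocks. By ii), at least $3b^2t/(16B^2)$ coordinates satisfy $|d_i|\ge b\theta/2$; call these *large*. They form an initial and a final segment of the sorted order, so each block contains at least $ct$ of them when $t\ge t_0$. Also, by telescoping, the sums of $d_i$ over the three blocks differ by at most $C\theta$. Hence
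$$\Big|\sum_{i\in G_g}d_i\Big|\le\sqrt t\,\Delta+C\theta.\tag{A4}$$

### Proof of Lemma 3.1

We may assume that $t$ is large, and by symmetry we work under $P$.

By ia) and ic), $\int_{|y|\le C}\psi^2f\ge c$. Since $\int\psi^4f\le C$, the Cauchy–Schwarz inequality gives $\int_{|y|\le C}f\ge c$. Thus $A=\max f\ge c$. Also $A\le\int|f'|\le C$.

Let $f(y_0)=A$, and let $y_1>y_0$ be the first point where $f=A/2$. Then $y_1-y_0\le2/A$, $\psi(y_0)=0$, and $\int_{y_0}^{y_1}\psi=\log2$. So $\psi(y_2)\ge c$ for some $y_2\in[y_0,y_1]$.

Because $|f(y)-f(z)|^2\le AI(f)|y-z|$, we have $f\ge A/4$ within a distance $c$ of $[y_0,y_1]$. On this neighborhood $\psi'=\psi^2-f''/f$, and therefore $\int(\psi')^2\le C$ there.

Fix a large coordinate $i$. When $N_i\in[y_0,y_2]$, its log-likelihood ratio is $d_i\bar\psi(N_i)$, where
$$\bar\psi(y)=\int_0^1\psi(y+sd_i)\,ds.$$
On $[y_0,y_2]$ we have $\int(\bar\psi')^2\le C$ and $|\bar\psi-\psi|\le C|d_i|^{1/2}$. In particular, $\bar\psi(y_2)-\bar\psi(y_0)\ge c$.

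Let $S(y)=\max_{[y_0,y]}\bar\psi$. It is absolutely continuous, $0\le S'\le|\bar\psi'|$ almost everywhere, and $S'=0$ on $\{S>\bar\psi\}$. Consequently, $\bar\psi$ maps the measure $S'(y)\,dy$ to Lebesgue measure on an interval. With $v=\int_{y_0}^{y_2}\min(1,S')$,
$$c\le\int S'\le v+\int_{S'>1}S'\le v+C\sqrt v,$$
so $v\ge c$.

On $[y_0,y_2]$, the measure $(A/2)\min(1,S')\,dy$ is dominated by $f\,dy$ and has mass at least $c$. Its image under $\bar\psi$ has density at most $C$. Hence the law of the $i$th log-likelihood ratio has a mixture component of weight at least $c$ whose density is at most $C\sqrt t$.

By the binomial tail bound, except with probability $e^{-ct}$, at least $ct$ coordinates of $G_g$ are drawn from these components. Condition on which ones they are. We use the following consequence of theorems of Rogozin and Ball [11, Theorem 1.2]: a sum of $\ell$ independent variables with densities bounded by $D$ has density bounded by $D\sqrt{2/\ell}$. The sum over the selected coordinates thus has density at most $C$. It is conditionally independent of the rest of $\Lambda_g$, and the lemma follows. □

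### Proof of Lemma 3.2

The integrand of $\varepsilon_i$ is always at least $\bar p_i(\hat w_i-w_i)^2/4$. It is at most $4\bar p_i(\hat w_i-w_i)^2$ when $|\hat w_i|\le1/2$. By (A2) and (2.4), the region $|x|>a$ therefore contributes at most $Cr/t$. It remains to treat $|x|\le a$.

*Case $t\le h^{-2}$:* Here $t\le n$, so $Y$ consists of training samples. Put $v=(\sqrt{p_i},\sqrt{q_i})$, and let $\hat v$ be the same vector computed from $\hat f^+$. The integrand equals
$$\big|\,|v|\hat v/|\hat v|-v\,\big|^2\le4|\hat v-v|^2.$$
It suffices to bound $E\int_{|y|<2a}(\sqrt{\hat f^+}-\sqrt f)^2$.

Let $J=[y-h(y),y+h(y)]$ and $s\in\{1,\beta\}$. The variance of $\hat f(y)$ is at most $C\max_Jf/(mh(y))$. By Taylor's formula, its bias is at most $Ch(y)^s\langle|f^{(s)}|\rangle_J$ in absolute value.

If $J$ is regular, use $(\sqrt{\max(\hat f,0)}-\sqrt f)^2\le(\hat f-f)^2/f$. Otherwise bound the left side by $|\hat f|+f$, whose mean is at most $C\max_Jf$, and apply (A1). The floor $1/m$ costs at most $C/m$. In both cases,
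$$E\Big(\sqrt{\hat f^+(y)}-\sqrt{f(y)}\Big)^2\le C\Big\{h(y)^{2s}\langle F_s\rangle_J+\frac1{mh(y)}\Big\}.$$
Take $s=\beta$ for $|y|<x_1$ and $s=1$ elsewhere. By ib), ic), and (2.2), the integral is at most
$$C\sum_{l=0}^{l_*}\Big(h_l^2x_l^{-\gamma}+\frac{x_l}{mh_l}\Big)\le C\lambda^2r=Cr/t.$$

*Case $t>h^{-2}$:* Now $a=x_0$, $r=h^{2\beta-2}$, and only the bandwidth $h$ is used. The members of $Y$ are independent with densities $f(\cdot-\sigma)$. The shifts vanish if $t\le n$, and otherwise $|\sigma|\le B\theta\le Cm^{-1/2}$.

Fix $x$, let $J=[x-(2B+1)h,\,x+(2B+1)h]$, and put
$$\Gamma(x)=h^{2\beta}\langle F_\beta\rangle_J+\frac1{mh}+\frac{\langle F_1\rangle_J}m.$$
By (2.2), $\int_{|x|\le a}\Gamma\le Ch^{2\beta}$. If $J$ is regular, then for $|y-x|\le Bh$ and $\ell=0,1$,
$$E\big(\hat f^{(\ell)}(y)-f^{(\ell)}(y)\big)^2\le Cf(x)h^{-2\ell}\Gamma(x).\tag{A5}$$
The first two terms of $\Gamma$ account for the Taylor bias and the variance. The third accounts for the shifts, since a shift $\sigma$ changes the mean by at most $C|\sigma|h^{-\ell}\langle|f'|\rangle_J$.

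Let $S=p_i+q_i$ and $D=p_i-q_i$, and let $\hat S,\hat D$ be their estimates. Let $w_i^\circ$ be $w_i$ clipped to $[-\tau/2,\tau/2]$. Then $Sw_i^\circ$ is $D$ clipped at level $\tau S/2$, and $\max(\hat S,0)\hat w_i$ is $\hat D$ clipped at level $\tau\max(\hat S,0)/2$. Clipping is 1-Lipschitz in both the argument and the level, so
$$S|\hat w_i-w_i^\circ|\le|\hat D-D|+\tau|\hat S-S|.$$
Since $\hat D-D$ is, up to sign, an integral of $\hat f'-f'$ over an interval of length $|d_i|$, (A5) gives
$$E\,\bar p_i(\hat w_i-w_i^\circ)^2\le C\tau^2\Gamma(x).$$
If $J$ is not regular, the same bound follows from $|\hat w_i-w_i^\circ|\le\tau$ and (A1). The integral of this bound is at most $C\tau^2h^{2\beta}=Cr/t$. Finally, (A2) gives
$$\int\bar p_i(w_i-w_i^\circ)^2\le(\tau/2)^{2-2\beta}\int\bar p_iw_i^{2\beta}\le C\theta^2h^{2\beta-2}=Cr/t.\qquad\square$$

### Proof of Lemma 3.3

We have $\int\hat W_gf=2\sum_{i\in G_g}\mu_i$. By (A3) and the lower bound on the integrand of $\varepsilon_i$,
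$$\Big\|\hat W_g-\psi\sum_{i\in G_g}d_i\Big\|_f\le C\sum_{i\in G_g}\sqrt{\varepsilon_i}+C.\tag{A6}$$
Lemma 3.2 and (A4) give $E\|\hat W_g\|_f^2\le C(tr+t\Delta^2+1)\le Cm\rho$.

Condition on $Y$. If $t\le n$, then $\hat c_g$ is unbiased with variance at most $C\|\hat W_g\|_f^2/m$, which proves the claim.

If $t>n$, then $t>h^{-2}$ and $|\hat W_g|\le t\tau$. Each member of $Y'$ has a density $\tilde f$ with $H(\tilde f,f)\le C\theta$. Thus
$$\|\hat W_g\|_{\tilde f}\le\|\hat W_g\|_f+\frac Ch,\qquad\Big|\int\hat W_g(\tilde f-f)\Big|\le C\theta\big(\|\hat W_g\|_f+\|\hat W_g\|_{\tilde f}\big).$$
As $\theta^2\le2/m$, the conditional mean squared error is at most $C(\|\hat W_g\|_f^2+h^{-2})/m$. By (2.4), $h^{-2}/m\le r$.

If $f$ is symmetric, taking the even part of $\hat W_g$ preserves its integral against $f$. It also removes the odd function $\psi$ from (A6), so $\Delta$ does not enter. □

## Appendix II: Proof of Theorem 4.1

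*Reduction to two signals:* From any signal, a chain of lost comparisons leads to $\hat\phi$. Telescoping along this chain shows that
$$\max_kf_k-f_{\hat\phi}\le\sum_{\text{pairs}}\max(f_{\rm loser}-f_{\rm winner},0).$$
By (2.1) and the symmetry between $j$ and $k$, it suffices to bound
$$E_P\big[\min(1,\Lambda)\,1\{\Lambda>0\ge\hat\Lambda\}\big].\tag{A7}$$

*Decomposition:* Given the auxiliary samples, define the probability densities
$$\tilde p_i=\frac{\bar p_i(1+\hat w_i)}{1+\mu_i},\qquad\tilde q_i=\frac{\bar p_i(1-\hat w_i)}{1-\mu_i}.$$
Normalizing a vector at most doubles its distance to a unit vector. Hence
$$H^2(\tilde p_i,p_i)+H^2(\tilde q_i,q_i)\le4\varepsilon_i.\tag{A8}$$
Since $\int\bar p_iw_i=0$, we also have $\mu_i^2\le4\varepsilon_i$. With sums over $i\in G_g$, put
$$U_g=\sum\log\frac{\tilde p_i}{p_i}(X_i),\qquad V_g=\sum\log\frac{\tilde q_i}{q_i}(X_i),\qquad Z_g=\sum\log\frac{1+\mu_i}{1-\mu_i}-\hat c_g.$$
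Whenever $\Lambda$ is finite,
$$\hat\Lambda-\Lambda=\sum_g(U_g-V_g+Z_g).\tag{A9}$$

We claim that
$$E_P\min(1,U_g^2)+E_Q\min(1,V_g^2)+E_P\min(1,Z_g^2)\le C\rho.\tag{A10}$$
For $U_g$ and $V_g$, use $\min(1,z^2)\le C(e^{z/2}-1)^2$. The block $G_g$ is independent of its auxiliary samples, so (A8), subadditivity, and Lemma 3.2 apply.

For $Z_g$, the event $\sum_i\varepsilon_i>1/16$ has probability at most $Cr$. Outside it, $|\mu_i|\le1/2$ and
$$\Big|\sum\log\frac{1+\mu_i}{1-\mu_i}-2\sum\mu_i\Big|\le C\sum\varepsilon_i.$$
Lemmas 3.2 and 3.3 complete the proof of (A10).

*The region $0<\Lambda\le1$:* If $\hat\Lambda\le0$, one of the nine terms $T$ in (A9) satisfies $\Lambda\le S$, where $S=\min(1,9|T|)$. A term with index $g$ does not involve the coordinates in $G_{g+2}$. Conditioning on all other data and applying Lemma 3.1 to $\Lambda_{g+2}$ gives
$$E[\Lambda1\{0<\Lambda\le S\}]\le CE[S(S+e^{-ct})].$$
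We use this under $P$ for $U_g$ and $Z_g$. For $V_g$ we use it under $Q$, noting that $dP\le e\,dQ$ on $\{\Lambda\le1\}$. By (A10), this region contributes at most $C(\rho+e^{-ct}\sqrt\rho)$ to (A7).

*The region $\Lambda>1$ when $t\le n$:* Given the training data, $\tilde q=\prod\tilde q_i$ is a probability density on $\mathbb R^t$. Write $p=\prod p_i$ and $q=\prod q_i$. By (A10), we have $\sum_g(|U_g|+|Z_g|)\le1/2$ outside an event of $P$-probability $C\rho$.

When this inequality holds, $\hat\Lambda\le0$ implies $\tilde q\ge e^{-1/2}p$, whereas $\Lambda>1$ implies $q<e^{-1}p$. Together they give $p\le C(\sqrt{\tilde q}-\sqrt q)^2$. Integrating and using (A8) shows that $P(\Lambda>1,\hat\Lambda\le0)\le C\rho$.

*The region $\Lambda>1$ when $t>n$:* Let $A_i=\{|w_i|\le1/2\}$. By (A2), the probability that $X_i\notin A_i$ for some $i$ is at most $Ct\theta^4\le Cr$. Otherwise (A9) forces one of $|U_g|$, $|Z_g|$, $V_g$ to exceed $1/9$ for some $g$. The first two possibilities are covered by (A10).

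For the third, $V_g\le\sum_{i\in G_g}\xi_i(X_i)$, where $\xi_i=(\tilde q_i/q_i-1)1_{A_i}$. Here $|\hat w_i|\le1/2$, so $\tilde q_i\le3\bar p_i$, while $q_i\ge\bar p_i/2$ on $A_i$. Thus $\int\xi_i^2p_i\le C\varepsilon_i$. Since $\int(\tilde q_i-q_i)=0$ and $|(p_i/q_i)1_{A_i}-1|\le4|w_i|$,
$$\Big|\int\xi_ip_i\Big|\le4\int|w_i|\,|\tilde q_i-q_i|\le C\theta\sqrt{\varepsilon_i},$$
by (A2) and (A8). Conditional independence gives
$$E_P\Big(\sum_{i\in G_g}\xi_i(X_i)\Big)^2\le CE_P\sum_i\varepsilon_i\le Cr.$$
Markov's inequality again yields $P(\Lambda>1,\hat\Lambda\le0)\le C\rho$.

*Conclusion:* The quantity (A7) is at most $C(\rho+e^{-ct}\sqrt\rho)$. Since $\rho\le Ctr$ by (2.4), the theorem follows after decreasing $c$. For $\bar\phi$ and symmetric $f$, replace $\rho$ by $r$ throughout. □

## Appendix III: Proof of Theorem 4.2

Let $\varphi$ be the standard normal density. We begin with a fact about Gaussian detection.

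**Lemma III.1:** Let $v_1,\dots,v_M$ have pairwise distances in $[b/2,2B]$. On their affine span, let $\varphi_k$ be the standard Gaussian density centered at $v_k$, and let $\Omega_k$ be the Voronoi cell of $v_k$. For $\pi\in[0,\infty)^M$,
$$\Psi(\pi):=\sum_k\int_{\Omega_k}\Big(\max_j\pi_j\varphi_j-\pi_k\varphi_k\Big)\asymp\sum_{j<k}(\sqrt{\pi_j}-\sqrt{\pi_k})^2.$$
Moreover, suppose $\max\pi_k=1$ and $\delta=1-\min\pi_k>0$. Then there are $j\ne k$ and a set $A$ of volume at least $c\delta$, within distance $C$ of $v_k$, on which
$$\varphi_k-\max_{l\ne k}\varphi_l\ge c\delta,\qquad\pi_j\varphi_j-\pi_k\varphi_k\ge c\delta.\tag{A11}$$

*Proof:* By homogeneity take $\max\pi_k=1$. We must show $\Psi(\pi)\asymp\delta^2$. On $\Omega_k$ the integrand is at most
$$\delta\varphi_k\sum_{j\ne k}1\{(1-\delta)\varphi_k\le\varphi_j\le\varphi_k\}.$$
Each of these slabs has $\varphi_k$-probability at most $C\delta$, which gives the upper bound.

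A Euclidean minimum spanning tree of the points has an edge $(j,k)$ with $\pi_j-\pi_k\ge\delta/M$. For any other $l$, minimality implies $\max(|v_l-v_j|,|v_l-v_k|)\ge|v_j-v_k|$. The midpoint $\bar v$ of the edge therefore satisfies
$$|v_l-\bar v|^2-|v_k-\bar v|^2=\tfrac12\big(|v_l-v_j|^2+|v_l-v_k|^2-|v_j-v_k|^2\big)\ge b^2/8.$$
Take
$$A=\{z:|z-\bar v|\le c_1,\ c_2\delta\le\log(\varphi_k/\varphi_j)(z)\le2c_2\delta\},$$
choosing first $c_1$ and then $c_2$ small. This set has volume at least $c\delta$ and satisfies (A11), which gives the lower bound. □

### Proof of Part a)

Assume $\Delta>0$. The densities $\varphi$ and $\varphi(\cdot-m^{-1/2})$ lie in $\mathcal F$ for large $L_0$. Regard all data as a vector $z\in\mathbb R^m$. Put $v_k=(\boldsymbol 0,\boldsymbol u_k)$ and $\boldsymbol e=m^{-1/2}(1,\dots,1)$. The joint densities under the two noise laws are related by
$$f_k^{(1)}(z)=f_k^{(0)}(z)\,\pi_k\,\mathcal E(z),\qquad\pi_k=e^{\mu-\langle\boldsymbol e,v_k\rangle},\qquad\mathcal E(z)=e^{\langle\boldsymbol e,z\rangle-\mu-1/2},$$
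where $\mu=\min_l\langle\boldsymbol e,v_l\rangle$. In Lemma III.1 we then have $\delta\asymp\Delta\sqrt{t/m}$.

Write $z=z'+z''$, where $z'$ is the projection onto the affine span of the $v_k$. If $z'\in A$ and $\langle\boldsymbol e,z''\rangle\ge0$, then $\mathcal E(z)\ge c$. By (A11), the decision $k$ loses at least $c\delta$ times the Gaussian density of $z''$ under the second noise law. Every other decision loses that much under the first. The condition on $z''$ has probability at least $1/2$, so the two excess error probabilities sum to at least $c\delta^2$. □

### Preparation for Parts b) and c)

Fix a $C^\infty$ density $\chi$ that is positive exactly on $(0,1)$, is constant on $[1/4,3/4]$, and has finite integrals in ib). Decay like $e^{-1/y}$ at the endpoints suffices.

For $0\le l\le l_*$, put $\nu_l=\lceil x_l/h_l\rceil$, and let $\nu=\sum_l\nu_l\asymp m\lambda^2r$. By (2.2),
$$\sum_l\frac{\nu_l}{mh_l^{2\beta}}\le C,\qquad\sum_{l:\,2x_l>x}\frac{\nu_l}{mh_l^2}\le Cx^{-\gamma}.\tag{A12}$$
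The integrands in ib) and ic) are convex and homogeneous of degree one in $f$ and its derivatives. They are therefore subadditive over the terms of a mixture.

### Proof of Part b)

*The prior:* We fix small constants $\eta$ and then $\kappa$ below. At each level $l$, take $\nu_l$ pulses
$$\chi_\alpha(y)=\frac1{\eta h_l}\chi\Big(\frac{y-\xi_\alpha}{\eta h_l}\Big),\qquad\xi_\alpha=x_l\Big(\frac54+\frac{\zeta_\alpha}2\Big),$$
where the $\zeta_\alpha$ are independent with density $\chi$. Put
$$f^*=\frac1\nu\sum_\alpha\chi_\alpha,\qquad f=(1-p)\varphi+pf^*,\qquad p=\frac{\kappa\nu}m.$$
Each pulse has mass $\kappa/m$ in $f$, and $p/\lambda^2\asymp\kappa r$ tends to zero as $m\to\infty$.

By (A12), the pulses add at most $C\kappa\eta^{-2\beta}$ to the constants in ib) and ic). The negative half-line alone gives $I(f)\ge1/4$. So every realization lies in $\mathcal F$ when $\kappa$ is small and $L_0$ is large. We bound from below the prior mean of $R(\phi,f)$ for an arbitrary $\phi$.

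*Revealing the labels:* Call a noise sample impulsive if it comes from $f^*$. Since $x_0$ is a positive power of $m$, with probability $1-o(1/m)$ the impulsive samples are exactly those whose observed value exceeds $x_0/2$. Revealing these labels improves the MAP detector by only $o(1/m)$, and cannot harm an optimal competitor. We reveal them to both.

Let $T$ be the set of impulsive coordinates of $\boldsymbol X$. Call $T$ admissible if $|T|\le1+2tp$. Given the labels, the MAP detector is at least as good as any competitor, so we may discard inadmissible $T$. For admissible $T$ and $t\ge t_0$, the vectors $v_k=(u_{ki})_{i\notin T}$ satisfy the assumptions of Lemma III.1.

Suppose that, in addition to the Gaussian coordinates, one sees an independent observation with density $\pi_k(z)$ under signal $k$. The best success probability is then
$$\frac1M\sum_k\int_{\Omega_k}\varphi_k+\frac1M\int\Psi(\pi(z))\,dz.$$
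The first term is common to both detectors. We call the second the *gain*. By Lemma III.1, it has exact order $\sum_{j<k}H^2(\pi_j,\pi_k)$.

*Gain of the MAP detector:* Its additional observation consists of the pulse locations and $(X_i)_{i\in T}$. Consider signals 1 and 2, and let $H_i^2=H^2(f^*,f^*(\cdot-d_i))$. Since $I(f^*)\le C(\eta h)^{-2}$, we have $H_i^2\le C_\eta\tau^2$.

Fix a large coordinate $i$. Call a pulse isolated if no other pulse meets its support or the translate of its support by $-d_i$. Only pulses of the same level can interfere, and each does so with probability at most $C\eta h_l/x_l$. Fix $\eta$ so small that every pulse is isolated with probability at least $1/2$.

The function
$$s\mapsto\int_0^1\big(\sqrt{\chi(y)}-\sqrt{\chi(y-s)}\big)^2dy$$
is continuous, positive for $s\ne0$, equal to 1 for $|s|\ge1$, and asymptotic to $s^2I(\chi)/4$ at zero. It is therefore at least $c\min(1,s^2)$. As $\eta h_l\le\lambda$, each isolated pulse contributes at least $c\tau^2/\nu$ to $H_i^2$. Hence $EH_i^2\ge c\tau^2$.

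For admissible $T$, $\sum_{i\in T}H_i^2\le C_\eta\tau^2(1+2tp)\le C_\eta$. The squared Hellinger distance between the two product densities thus satisfies
$$2\Big\{1-\prod_{i\in T}(1-H_i^2/2)\Big\}\ge c_\eta\sum_{i\in T}H_i^2.$$
By Markov's inequality, $\Pr(i\in T,\ T\text{ admissible})\ge p/2$. There are at least $ct$ large coordinates. The expected gain on admissible sets is therefore at least $c_\eta tp\tau^2=c_\eta p/\lambda^2$.

*Gain of the competitor:* We tell the competitor which pulse generated each impulsive sample, and the location of every pulse used at least twice. The law of this information does not depend on the signal. Given it, the impulsive samples are independent, and the law of the training samples does not depend on the signal.

A coordinate $i\in T$ whose pulse is used at least twice contributes at most $C_\eta\tau^2$ to each squared Hellinger distance. Given $i\in T$, this happens with probability at most $m\cdot\kappa/m=\kappa$.

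Otherwise the noise density at $i$ is a convolution with the prior density of $\xi_\alpha$. Its Fisher information is at most $C/x_0^2$, so its contribution is at most $C\tau^2/x_0^2$. The expected gain is thus at most $C_\eta(\kappa+x_0^{-2})p/\lambda^2$.

Choose $\kappa$ small and then $m_0$ large. Subtracting the two gains gives $R^*\ge cp/\lambda^2-o(1/m)\ge cr$. □

### Proof of Part c)

For $t>\log m$, the claim follows from part b) and $r\ge1/m$. Let $t\le\log m$, so that $\lambda=\theta$.

*The prior:* Put
$$f_0(y)=\frac12\chi(y)+\frac12\sum_l\frac{\nu_l}{\nu x_l}\,\chi\Big(\frac y{x_l}-1\Big).$$
This density is constant on each interval $[1.25x_l,1.75x_l]$. It satisfies ia)–ic) with a constant depending only on $\beta$ and $\gamma$; for ic), use $\sum_{2x_l>x}x_l^{-2}\le Cx^{-2}$ and $\gamma\le2$.

Let $\eta=\min(b/2,1/10)$. In $[1.4x_l,1.6x_l]$, place $\nu_l$ disjoint cells of length $\eta h_l$. Each cell has $f_0$-mass of order $1/\nu$.

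Fix a smooth function $\zeta$ with compact support in $(0,1)$, such that $|\zeta|\le1$, $\int\zeta=0$, and $\zeta=1$ on some interval. Let $\zeta_\alpha$ be its rescaling to cell $\alpha$. For $\omega$ uniform on $\{-1,0,1\}^\nu$, put
$$f_\omega=f_0\Big(1+\epsilon\sum_\alpha\omega_\alpha\zeta_\alpha\Big),\qquad\epsilon^2=\frac{\kappa\nu}m\asymp\frac{\kappa r}t.$$
We may assume $\epsilon\le1/2$. A cell of level $l$ adds at most $C\kappa(\eta h_l)^{-2s}/m$ to $\int F_s$. By (A12), every $f_\omega$ lies in $\mathcal F$ for small $\kappa$ and large $L_0$.

*Ambiguous received vectors:* Let $\mathcal Y\subset\mathbb R^t$ consist of the vectors whose coordinates are more than $4B+2$ apart and each lie at a point where some $\zeta_\alpha=1$. The set of such points has $f_0$-mass at least $c$, and $f_0\le C/x_0$ on it. With $\Pi(\boldsymbol y)=\prod_if_0(y_i)$, it follows that
$$\int_{\mathcal Y}\Pi\ge(c-Ct/x_0)^t\ge e^{-Ct}.$$

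Fix $\boldsymbol y\in\mathcal Y$ and suppose that $\boldsymbol X=\boldsymbol y+\boldsymbol u_1$. The likelihoods involve the noise density only at the points $y_i+u_{1i}-u_{ki}$, where $f_0$ takes the value $f_0(y_i)$. No cell contains such points for two different $i$. For each $k\ne1$, some $i$ satisfies $|u_{1i}-u_{ki}|\ge b\theta>\eta h_l$ for all $l \le l_*$, so the corresponding point lies outside the cell of $y_i$.

Consider those $\omega$ that equal 1 on the cells of $y_1,\dots,y_t$ and 0 on all other cells containing one of these points. They have prior mass at least $3^{-Mt}$. Pair each with the vector $\omega'$ obtained by changing these $t$ entries from 1 to $-1$. The pairs are disjoint.

- Under $f_\omega$, signal 1 has likelihood $(1+\epsilon)^t\Pi$, and every other signal has likelihood at most $(1+\epsilon)^{t-1}\Pi$.
- Under $f_{\omega'}$, signal 1 has likelihood $(1-\epsilon)^t\Pi$, and every other signal has likelihood at least $(1-\epsilon)^{t-1}\Pi$.

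Any decision therefore loses at least $2^{-t}\epsilon\,\Pi$ under one of the two densities.

Also, $H^2(f_\omega,f_{\omega'})\le Ct\epsilon^2/\nu\le Ct/m$. Le Cam's inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$ [13, Lemma 2.3] shows that the two training distributions satisfy
$$\int\min(f_\omega^{\otimes n},f_{\omega'}^{\otimes n})\ge\tfrac12(1-Ct/m)^{2n}\ge\tfrac12e^{-Ct}.$$
Summing over the pairs and integrating (2.1) over $\mathcal Y$ gives $R^*\ge ce^{-Ct}\epsilon$. The factor $t^{-1/2}$ in $\epsilon$ is absorbed by increasing $C$. □
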